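# A note on subexponential time approximation of set union knapsack and bounded degree densest $k$-subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arulselvan showed that a greedy algorithm approximates the set union knapsack problem within $1-e^{-1/d}\approx 1/d$ when every element lies in at most $d$ items. We improve on this in time $2^{O(n^\alpha)}$, where $n$ is the number of elements and $\alpha\in(0,1)$ and $d$ are fixed. For items with at most two elements we obtain the factor $\Omega(1/d^{1-\alpha/2})$. This case includes densest $k$-subgraph on graphs of maximum degree $d$, for every $k$. For items of arbitrary size and sufficiently large $d$, a randomized algorithm obtains $(4^\alpha-\varepsilon)/d$. The first algorithm rounds the Sherali–Adams hierarchy. For $\alpha<1/96$ and large $d$, we show that level $n^\alpha$ of this hierarchy has integrality gap $\Omega(d^{1-96\alpha})$. Hence, for this hierarchy, the saving in the exponent of $d$ is of the right order.

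*Keywords:* approximation, set union knapsack, densest $k$-subgraph, subexponential algorithms, Sherali–Adams hierarchy

## 1. Introduction

An instance of the Set Union Knapsack Problem (SUKP) has a set $V$ of $n$ elements with weights $w_v\ge0$, a collection of items, and a budget $B>0$. Item $i$ is a nonempty set $S_i\subseteq V$ with a profit $p_i>0$. For a set $J$ of items, $P(J)$ is its total profit and $W(J)=w(\bigcup_{i\in J}S_i)$. The task is to maximize $P(J)$ subject to $W(J)\le B$. We write $W_i=w(S_i)$ and assume throughout that each element lies in at most $d$ items. With unit weights, unit profits and items of size two, this is the densest $k$-subgraph problem (DkS) on graphs of maximum degree $d$.

Goldschmidt, Nehme and Yu [11] gave an exact exponential time algorithm for SUKP. Arulselvan [2] obtained the factor $1-e^{-1/d}$, suggested that $1/d$ is the true factor, and proposed linear programming as a way to study it. For $d=2$, Gandhi and Kortsarz [10] showed that $1/2$ is optimal in polynomial time under the Small Set Expansion Hypothesis. For DkS, choosing a few trees gives about $2/d$. The guarantees of Bhaskara et al. [6] and Taylor [20] decay polynomially in $n$, as does the subexponential trade-off in [6]. The subexponential scheme of Fotakis, Lampis and Paschos [9] needs polynomially large average degree. For constant $d$ and unrestricted budget, we know of no earlier algorithm for either problem with a factor of larger order than $1/d$, even in time $2^{o(n)}$.

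We prove three results. In each of them $\alpha\in(0,1)$ and $d$ are fixed.

1. If all items have at most two elements, a deterministic algorithm achieves the factor $c/d^{1-\alpha/2}$ in time $2^{O(n^\alpha)}$, where $c>0$ is an absolute constant (Theorem 2.6). So every exponent $\alpha$ gives a polynomial improvement on the greedy factor, and the guarantee approaches $c/\sqrt d$ as $\alpha\to1$.
2. For arbitrary items and $d\ge d_0(\alpha,\varepsilon)$, a randomized algorithm achieves $(4^\alpha-\varepsilon)/d$ in time $2^{O(n^\alpha)}$ (Theorem 2.9).
3. For DkS with maximum degree $d$ and large $n$, level $n^\alpha$ of the Sherali–Adams hierarchy has gap $O(d^{1-\alpha/2})$. If $\alpha<1/96$ and $d$ is large, its gap is at least $d^{1-96\alpha}/600$ for infinitely many $n$ (Theorems 2.6 and 2.13).

Both algorithms allow arbitrary weights, profits and budgets, and neither exceeds the budget.

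The underlying dichotomy is due to Arora, Barak and Steurer [1]: either random walks reveal a small nonexpanding set, or subexponential enumeration succeeds. Steurer [19] developed it for small eigenvalues, and that is the closest earlier work. We need it at the scale of the budget, which may be a vanishing fraction of the total weight. Local walks as in Kwok and Lau [15] work at this scale, but on their own they overshoot the size.

We combine such walks with conditioning [5, 17], measured in Hellinger distance as in [4]. O'Donnell and Schramm [16] and Hopkins, Schramm and Trevisan [12] showed that linear programs support spectral arguments of this kind. Lemma 2.3 is a version of their local-to-global inequality; see also [14]. For large items, we add an inequality that converts a Rayleigh quotient above $1/4$ into a profitable set of items, and we use the Gaussian threshold rounding of Karger, Motwani and Sudan [13].

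Our lower bound uses sparse random instances, as do Charikar, Makarychev and Makarychev [8]. Its local distributions come from a truncated Fourier expansion, in the spirit of [3]. Gaps for DkS as a function of $n$ appear in [7].

## 2. Algorithm and Analysis

### 2.1. The relaxation

As in [2], we have a variable $x_i$ for each item and $y_v$ for each element. The *constraint forms* are
$$x_i,\qquad y_v,\qquad 1-y_v,\qquad y_v-x_i\ \ (v\in S_i),\qquad B-\sum_v w_vy_v .$$
All polynomials are reduced using $x_i^2=x_i$ and $y_v^2=y_v$. A *level $L$ solution*, for $L\ge2$, is a linear functional $\tilde E$ on polynomials of degree at most $L$ such that $\tilde E1=1$ and $\tilde E\pi\ge0$ for every product $\pi$ of at most $L$ forms. Its value is $\sum_ip_i\tilde Ex_i$. This is the Sherali–Adams hierarchy [18], in the version that allows all products of constraints.

The solution is *semidefinite* if also $\tilde E[\pi g^2]\ge0$ for every affine $g$ and every product $\pi$ of at most $L-2$ forms. Both relaxations can be solved in time $(dn)^{O(L)}$. We suppress polynomial factors in the input length and the usual questions of numerical precision.

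For a solution $\tilde E$, write
$$\mu_v=\tilde Ey_v,\qquad \nu_i=\tilde Ex_i,\qquad M_{uv}=\tilde Ey_uy_v,\qquad C_{uv}=M_{uv}-\mu_u\mu_v,$$
$$\Delta=\sum_{u,v}w_uw_v\big(\sqrt{M_{uv}}-\sqrt{\mu_u\mu_v}\big)^2 .$$
The constraints give $\sum_v w_v\mu_v\le B$ and $0\le M_{uv}\le\mu_u\le 1$. For $u,v\in S_i$ they give $\tilde Ex_iy_v=\nu_i\le M_{uv}$. Moreover, $\tilde E$ is nonnegative on every nonnegative function of at most $L$ of the variables $y_v$. We also note that
$$|C_{uv}|\le2\sqrt{\mu_u}\,\big|\sqrt{M_{uv}}-\sqrt{\mu_u\mu_v}\big|. \tag{1}$$

Put $z_v=w_vy_v/B$ and $z_0=1-\sum_vz_v$. To *condition $j$ times*, choose $(X_1,\dots,X_j)\in(V\cup\{0\})^j$ with probability $\tilde E\pi$, where $\pi=z_{X_1}\cdots z_{X_j}$, and pass to the functional $g\mapsto\tilde E[\pi g]/\tilde E\pi$. The result is a level $L-j$ solution, which is semidefinite if $\tilde E$ is. On polynomials of degree at most $L-j$, these solutions average to $\tilde E$. We write $\mathbb E$ for the average over the conditioning.

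**Lemma 2.1.** *If $s\ge2$ and $L\ge2s$, there is a $j<s$ such that conditioning $j$ times gives $\mathbb E\Delta\le B^2\ln(n+1)/s$.*

*Proof.* The sequence $X_1,\dots,X_{s+1}$ is exchangeable, so
$$\sum_{j=0}^{s-1}I(X_{j+1};X_{j+2}\mid X_1,\dots,X_j)=H(X_1)-H(X_{s+1}\mid X_1,\dots,X_s)\le\ln(n+1).$$
Choose $j$ with the smallest term. In terms of the conditioned solution, $(X_{j+1},X_{j+2})$ equals $(u,v)$ with probability $w_uw_vM_{uv}/B^2$, and each coordinate equals $u$ with probability $w_u\mu_u/B$. The relative entropy of two distributions $a,b$ is at least $\sum(\sqrt a-\sqrt b)^2$, which gives the claim. □

### 2.2. The walk subroutine

Let $N\ge1$, and let $V_0\subseteq V$ consist of elements of weight at least $B/N$. A *kernel* is a symmetric nonnegative matrix $A$ indexed by $V_0$ with $\sum_vA_{uv}\le w_u$ for all $u$. Put $K_{uv}=A_{uv}/w_u$. For functions on $V_0$, define
$$\langle f,g\rangle=\sum_v w_vf(v)g(v),\quad \|f\|^2=\langle f,f\rangle,\quad \|f\|_1=\sum_v w_v|f(v)|,\quad Q(f)=\langle f,Kf\rangle .$$
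The operator $K$ is self-adjoint and increases neither norm. Let $f^u_t=K^t\mathbf 1_u/w_u$, so that $(K^t)_{uv}=w_vf^u_t(v)$.

Fix $0<\theta<\Theta\le1/2$, $\beta\in(0,1]$ and $\alpha\in[0,1]$. Let $T$ be the least positive even integer with $\Theta^{2T}\le1/N$, and set
$$\rho=\Theta^\alpha,\qquad \Lambda=\frac4{(\Theta-\theta)\sqrt\beta}.$$
Then $\rho^{-T}\le\rho^{-2}N^{\alpha/2}$.

WALK$(A)$

1: **for all** $u\in V_0$, all $0\le t<T$ with $f^u_{t+1}\ne0$, and both signs **do**
2: $\quad h=\big|\,f^u_t/\|f^u_t\|\pm f^u_{t+1}/\|f^u_{t+1}\|\,\big|$
3: $\quad h'=\max\{h-\|h\|_1/(\beta B),\,0\}$
4: $\quad$ **if** $h'\ne0$ and $Q(h')\ge\theta\|h'\|^2$ **then** return $h'$
5: **end for**
6: Return FAIL

By Markov's inequality, the support of a returned function has weight at most $\beta B$.

**Lemma 2.2.** *If WALK fails, then $\|f^u_T\|\le\Lambda/\sqrt B$ for all $u\in V_0$.*

*Proof.* Suppose that $\|f_T^u\|>\Lambda/\sqrt B$. Fix $t<T$ and put $f=f^u_t$ and $g=Kf$. Then $\|f\|\ge\|g\|>\Lambda/\sqrt B$. Let $h_+,h_-$ be the two functions in Step 2. They satisfy $\|h_+\|^2+\|h_-\|^2=4$ and $\|h_\pm\|_1\le2/\|g\|$.

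For either of them, $\|h-h'\|^2\le\|h\|_1^2/(\beta B)$. Since $h'$ was not returned,
$$Q(h)\le Q(h')+2\|h\|\,\|h-h'\|\le\theta\|h\|^2+\frac8{\|g\|\sqrt{\beta B}} .$$
Polarization and the nonnegativity of $A$ now give
$$4\frac{\|g\|}{\|f\|}=4\Big\langle\frac g{\|g\|},K\frac f{\|f\|}\Big\rangle\le Q(h_+)+Q(h_-)\le4\theta+\frac{16}{\|g\|\sqrt{\beta B}}\le4\Theta .$$
This holds for every $t<T$. Hence $\|f^u_T\|\le\Theta^T\sqrt{N/B}\le1/\sqrt B$, a contradiction. □

For a solution of the relaxation, define $c_t=\sum_{u,v\in V_0}w_u(K^t)_{uv}C_{uv}$. Then $0\le c_0\le B$ and
$$\tilde EQ(y)=Q(\mu)+c_1. \tag{2}$$

**Lemma 2.3.** *Every solution of level at least $s\ge2$ satisfies*
$$c_1\le\rho B+\rho^{-T}\Big(|c_T|+\frac{TB}{s-1}\Big).$$

*Proof.* Let $a\in\mathbb R^{V_0}$ be nonzero and put $|a|=\sum_v|a_v|$. Sample $v_1,\dots,v_s$ independently with probabilities $|a_v|/|a|$. The square of $\sum_j\operatorname{sign}(a_{v_j})(y_{v_j}-\mu_{v_j})$ involves at most $s$ variables, so $\tilde E$ is nonnegative on it. Averaging over the sample gives
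$$a^{\mathsf T}Ca\ge-\frac{|a|}{s-1}\sum_v|a_v|\mu_v. \tag{3}$$

For a polynomial $g(\xi)=\sum_t g_t\xi^t$, put $c(g)=\sum_t g_tc_t$ and $|g|=\sum_t|g_t|$. Let $a^u$ be row $u$ of $g(K)$. Self-adjointness gives $c(g^2)=\sum_uw_u(a^u)^{\mathsf T}Ca^u$. We have $|a^u|\le|g|$ and $\sum_uw_u\sum_v|a^u_v|\mu_v\le|g|B$. So (3) yields
$$c(g^2)\ge-|g|^2B/(s-1).$$

Write $T=2\ell$ and $z=\xi/\rho$, and apply $c$ to the identity
$$z^T-Tz+T-1=\ell(z-1)^2+\sum_{j=0}^{\ell-2}(\ell-1-j)(z^{j+2}-z^j)^2 .$$
Each polynomial $g$ squared on the right has $|g|\le2\rho^{-\ell}$, and the multipliers sum to at most $\ell^2$. Therefore
$$\rho^{-T}c_T-T\rho^{-1}c_1+(T-1)c_0\ge-T^2\rho^{-T}B/(s-1).$$
Rearranging proves the lemma. □

**Lemma 2.4.** *Let $\varepsilon\in(0,1]$ and $s\ge64\Lambda^2\varepsilon^{-2}\rho^{-4}N^\alpha\ln(2nN)$. Suppose that WALK fails, and condition a level $2s$ solution as in Lemma 2.1. Then $\mathbb Ec_1\le(\rho+\varepsilon)B$.*

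*Proof.* By (1), the Cauchy–Schwarz inequality and Lemma 2.2, every conditioned solution satisfies
$$|c_T|\le\sum_{u,v}w_uw_vf^u_T(v)|C_{uv}|\le\sqrt\Delta\,\Big(4\sum_uw_u\mu_u\|f^u_T\|^2\Big)^{1/2}\le2\Lambda\sqrt\Delta .$$
Lemma 2.1 and $\rho^{-T}\le\rho^{-2}N^{\alpha/2}$ then give $\rho^{-T}\mathbb E|c_T|\le\varepsilon B/4$. Since $T\le3\ln(2nN)$ and $\Lambda\ge8$, we also have $\rho^{-T}T/(s-1)\le\varepsilon/2$. Now apply Lemma 2.3. □

### 2.3. Items with two elements

We first treat a *normalized* instance. Its items are the edges of a simple graph of maximum degree at most $d$, where $d\ge32$, and $1\le w_v\le B$ for all $v$. Let $p(U)$ denote the profit of the edges of the current graph that lie inside $U$. We use
$$V_0=V,\quad N=B,\quad \beta=1,\quad \theta=\sqrt{2/d},\quad \Theta=2\theta,\quad \varepsilon=\rho .$$
Lemma 2.4 then allows $s=O(d^4B^\alpha\log(nB))$. Take an optimal level $2s$ solution, of value $Z>0$, and put
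$$\eta=\frac Z{10\,d^{1-\alpha/2}B}.$$

An edge $uv$ is *rich at $u$* if $p_{uv}\ge2\eta w_v$. To *collect* edges is to add them to the output and delete them from the graph. The algorithm stops as soon as the collected profit reaches $\eta B$, and returns the endpoints of the collected edges.

A-PAIR

1: **while** the edges rich at some $u$ have total profit at least $2\eta w_u$ **do** collect a minimal set of them with at least this profit
2: Delete all remaining rich edges. From now on, $A_{uv}=p_{uv}/(2\eta d)$ on current edges and $A_{uv}=0$ elsewhere
3: **while** WALK$(A)$ returns a function $f$ **do** collect the edges inside a nonempty set $U=\{f^2>t\}$, $t\ge0$, with $p(U)\ge\eta w(U)$
4: Among all conditionings of length less than $s$, choose one that maximizes $Q(\mu)$
5: Return a set $U$ with $w(U)\le4B$ and $Q(\mathbf 1_U)\ge Q(\mu)$

**Lemma 2.5.** *All steps of A-PAIR can be carried out. It returns a set of weight at most $4B$ that spans profit at least $\eta B$ in the input graph.*

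*Proof.* Consider a star of profit $p$ collected in Step 1. Its center has weight at most $p/(2\eta)$, and so do its leaves together. By minimality, its leaves other than any one of them weigh less than $w_u$ in total. So its weight is at most $\min\{p/\eta,3B\}$.

After Step 2, every edge has $p_{uv}<2\eta\min\{w_u,w_v\}$. Thus $A$ is a kernel, and
$$\eta d\,Q(f)=\sum_{uv}p_{uv}f(u)f(v),$$
where the sum is over current edges. If WALK returns $f$, this sum is at least $\eta\sqrt{2d}\,\|f\|^2$. On the other hand, $\sum_{uv} p_{uv}\max\{f(u),f(v)\}^2\le2\eta d\|f\|^2$. By the Cauchy–Schwarz inequality,
$$\int_0^\infty p(\{f^2>t\})\,dt=\sum_{uv}p_{uv}\min\{f(u),f(v)\}^2\ge\eta\|f\|^2=\eta\int_0^\infty w(\{f^2>t\})\,dt .$$
So the set in Step 3 exists, and its weight is at most $B$.

If the algorithm stops in Step 1 or Step 3, the sets collected before the last one have total weight at most $B$. The last one has weight at most $3B$, and the lemma follows.

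Otherwise the algorithm reaches Step 5. Take elements in nonincreasing order of $K\mu$ until their weight reaches $B$ or none remain. The resulting set $U_1$ has weight at most $2B$. Since $0\le\mu\le1$ and $\|\mu\|_1\le B$, it satisfies $\langle\mathbf 1_{U_1},K\mu\rangle\ge Q(\mu)$. Repeating this with $K\mathbf 1_{U_1}$ gives a set $U_2$ of weight at most $2B$ with $\langle\mathbf 1_{U_2},K\mathbf 1_{U_1}\rangle\ge Q(\mu)$. Then $U=U_1\cup U_2$ is as required in Step 5.

Suppose that $p(U)<\eta B$. We bound the contributions to $Z$. The collected edges contribute less than $\eta B$. The edges deleted in Step 2 contribute at most $\sum_u2\eta w_u\tilde Ey_u\le2\eta B$. By (2) and Lemma 2.4, the remaining edges contribute at most
$$\eta d\,\tilde EQ(y)\le\eta d\,\big(Q(\mu)+2\rho B\big)\le p(U)+2\rho d\eta B .$$
As $\rho\le\sqrt8\,d^{-\alpha/2}$, we get $Z<(4+2\rho d)\eta B\le10d^{1-\alpha/2}\eta B=Z$, a contradiction. □

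**Theorem 2.6.** *There is an absolute constant $c>0$ such that the following holds for all $\alpha\in(0,1)$ and $d\ge2$. SUKP with items of size at most two has a deterministic $c/d^{1-\alpha/2}$ approximation with running time $(dn)^{O(d^4n^\alpha\log n)}$. For DkS, $n^\alpha$ may be replaced by $k^\alpha$.*

*For fixed $\alpha$ and $d$, the same factor is achieved in time $2^{O(n^\alpha)}$. In that case, for large $n$, the level $\lfloor n^\alpha\rfloor$ relaxation of DkS has integrality gap at most $d^{1-\alpha/2}/c$.*

*Proof.* By decreasing $c$ we may assume that $d\ge32$. Merge identical items and discard infeasible ones.

Items of size one form an ordinary knapsack problem. A feasible solution uses at most one element of weight above $B/2$, and the items containing a given element also form a knapsack problem. We solve all these knapsack problems within a factor of two. At a constant loss, it remains to treat graphs in which every weight is at most $B/2$.

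Scale the weights so that the budget is $n$. Then raise each weight below $1$ to $1$ and raise the budget to $2n$. The new instance is normalized, and its optimum is no smaller. For DkS with $k\ge2$, the instance is already normalized and we make none of these changes.

Lemma 2.5 gives a set whose original weight is at most eight times the original budget. First fit divides it into at most $33$ groups, each weighing at most half of that budget. The union of any two groups is feasible, and the best pair retains a constant fraction of the profit. This gives profit $\Omega(Z/d^{1-\alpha/2})$ in the stated time.

For the last part, run the algorithm with $\alpha'=\max\{0,\alpha-1/\ln d\}$. This loses a factor of at most $\sqrt e$. The level used is $O(d^4n^{\alpha'}\log n)=o(n^\alpha/\log n)$. □

### 2.4. Items of arbitrary size

Fix $\varepsilon\in(0,1/8]$ and assume that $d>4/\varepsilon^2$. We now use
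$$V_0=\{v:w_v\ge B/n\},\quad N=n,\quad \beta=\varepsilon^2/d,\quad \theta=(\tfrac12+\varepsilon)^2,\quad \Theta=\tfrac14+2\varepsilon .$$
A *piece* is a nonempty set $J$ of items with $W(J)\le\min\{P(J),\varepsilon B\}$. The algorithm collects pieces until it finds no more, and then rounds the relaxation. The next two lemmas provide these two steps.

Suppose that all items satisfy $\varepsilon W_i\le p_i<W_i$. Extend functions on $V_0$ by zero, and define $A$ by
$$Q(f)=\frac1d\sum_ip_i\bar f_i^{\,2},\qquad\text{where}\quad \bar f_i=\frac1{W_i}\sum_{v\in S_i}w_vf(v). \tag{4}$$
Row $u$ of $A$ sums to at most $\frac1d\sum_{i:u\in S_i}p_iw_u/W_i\le w_u$, so $A$ is a kernel.

**Lemma 2.7.** *If WALK returns a function for the kernel (4), then a piece can be found in polynomial time.*

*Proof.* Let $f$ be the returned function. For $t\ge0$, put
$$U_t=\{f^2>t\},\qquad e_i=p_i/W_i-\varepsilon,\qquad g_i(t)=\max\{e_iW_i-w(S_i\setminus U_t),\,0\}.$$
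Suppose that $\sum_ig_i(t)\ge w(U_t)>0$ for some $t$, and let $J=\{i:g_i(t)>0\}$. Then
$$W(J)\le w(U_t)+\sum_{i\in J}w(S_i\setminus U_t)\le\sum_{i\in J}e_iW_i\le P(J).$$
Each $i\in J$ has $w(S_i\cap U_t)>\varepsilon W_i$. So $W(J)\le d\,w(U_t)/\varepsilon\le\varepsilon B$, and $J$ is a piece.

It remains to show that such a $t$ exists. Let $\phi_i:[0,1]\to\mathbb R$ be the nondecreasing rearrangement of $f$ on $S_i$ under the probability measure $w/W_i$. Put $a_i=\int_0^{e_i}\phi_i^2$ and $b_i=\int_0^1\phi_i^2$. Then
$$\int_0^\infty g_i(t)\,dt=W_ia_i,\qquad \sum_iW_ib_i\le d\|f\|^2 .$$
If no $t$ works, integration gives $\sum_iW_ia_i\le\|f\|^2$.

Splitting $\bar f_i=\int_0^1\phi_i$ at $e_i$ gives $\bar f_i\le\sqrt{a_i}+\sqrt{(1-e_i)b_i}$. Since $(e_i+\varepsilon)(1-e_i)\le(1+\varepsilon)^2/4$, we obtain
$$\sqrt{p_i}\,\bar f_i\le\sqrt{W_ia_i}+\frac{1+\varepsilon}2\sqrt{W_ib_i}.$$
By the triangle inequality,
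$$\sqrt{Q(f)}\le\Big(\frac1{\sqrt d}+\frac{1+\varepsilon}2\Big)\|f\|<\sqrt\theta\,\|f\|,$$
which contradicts the choice of $f$. □

Call an item *heavy* in a solution if $\nu_i\ge\tau:=\varepsilon/4$.

**Lemma 2.8.** *There are $\kappa\in(0,\varepsilon]$, $\sigma>0$ and $d_1$, depending only on $\varepsilon$, with the following property. Suppose that $d\ge d_1$ and that $\varepsilon W_i\le p_i\le W_i\le\kappa B$ for all items. Suppose that a semidefinite solution satisfies*
$$\sum_{u,v}w_uw_vC_{uv}^2\le\sigma^2B^2,$$
*and that its set $H$ of heavy items has $P(H)\ge\varepsilon dB$. Then a feasible solution of profit at least $B$ can be found in polynomial time, with a probability bounded below in terms of $\varepsilon$.*

*Proof.* Put $R=2/\varepsilon$, $\gamma=4^{-R}$ and $\zeta=\gamma\tau/8$. Let $U_0=\{v:\mu_v\ge\tau\}$ and $U_1=\{v:\mu_v>1-\zeta\}$. Every heavy item lies inside $U_0$, and $w(U_0)\le B/\tau$.

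*Case 1: $w(U_1)>(1-\zeta)B$.* The budget constraint gives $w(U_0\setminus U_1)\le2\zeta B/\tau$ and $w(U_1)\le(1+2\zeta)B$. Hence $w(U_0)\le(1+\gamma/2)B$.

Choose each heavy item independently with probability $R/d$, which is at most $1/2$ for large $d_1$. The expected profit is at least $2B$. Each element stays unused with probability at least $(1-R/d)^d\ge\gamma$, so the expected weight is at most $(1-\gamma/2)B$. By the Efron–Stein inequality, the profit and the weight both have variance at most
$$\frac Rd\sum_{i\in H}W_i^2\le2R\kappa B^2 .$$
For small $\kappa$, Chebyshev's inequality finishes this case.

*Case 2: $w(U_1)\le(1-\zeta)B$.* The covariance matrix of all the variables is positive semidefinite, so it is a Gram matrix. Let $\mathbf a_v$ be the vector of $y_v$. Let $\mathbf b_i$ be the unit vector in the direction of the vector of $x_i$, chosen arbitrarily if that vector is zero.

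For $i\in H$ and $v\in S_i\setminus U_1$, the covariance of $x_i$ and $y_v$ is $\nu_i(1-\mu_v)$. Therefore $\mathbf b_i\cdot\mathbf a_v\ge r:=\tau\zeta$. The matrix $\sum_vw_v\mathbf a_v\mathbf a_v^{\mathsf T}$ has Frobenius norm at most $\sigma B$, so $\sum_vw_v(\mathbf b_i\cdot\mathbf a_v)^2\le\sigma B$ for every $i$.

Draw a standard Gaussian vector $\mathbf g$ and let $U=\{v\in U_0:\mathbf g\cdot\mathbf a_v\ge rt/2\}$, where $t$ is a constant chosen below. Fix $i\in H$ and condition on $\mathbf g\cdot\mathbf b_i\in[t,2t]$. Then $\mathbf g\cdot\mathbf a_v$ equals $(\mathbf g\cdot\mathbf b_i)(\mathbf b_i\cdot\mathbf a_v)$ plus an independent centered variable of variance at most $1$. So each $v\in S_i\setminus U_1$ lies outside $U$ with probability at most $4/(rt)^2$. By the second moment bound, the expected weight of $U$ is at most
$$\frac4{(rt)^2}\big(4t^2\sigma B+B/\tau\big).$$

Call $i$ *good* if
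$$w(U)\le\zeta B/2\qquad\text{and}\qquad w\big(S_i\setminus(U\cup U_1)\big)\le\varepsilon\zeta W_i/4 .$$
Choose $t$ large and then $\sigma$ small. By Markov's inequality, $i$ is good with conditional probability at least $1/2$. So it is good with probability at least some $\delta=\delta(\varepsilon)>0$.

With probability at least $\delta/2$, the good items have profit at least $\delta P(H)/2$, which is at least $B$ for large $d_1$. Take a minimal set $J$ of good items with $P(J)\ge B$. Then $P(J)\le2B$, and so $\sum_{i\in J}W_i\le2B/\varepsilon$. It follows that
$$W(J)\le(1-\zeta)B+\zeta B/2+\zeta B/2=B. \qquad\square$$

By trying polynomially many scalings of the profits, we may assume that
$$(\rho+6\varepsilon)dB\le OPT\le(\rho+7\varepsilon)dB. \tag{5}$$
The following algorithm stops, and returns the collected items, as soon as their profit reaches $(1-\varepsilon)B$. Collected items are removed from the instance.

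A-UNION

1: Discard all items with $p_i<\varepsilon W_i$
2: **if** a feasible set of at most $\lceil1/(\varepsilon\kappa)\rceil$ items has profit at least $B$ **then** return it
3: Discard all items with $W_i>\kappa B$
4: Collect the items with $p_i\ge W_i$, one at a time
5: **while** WALK succeeds on the kernel (4) of the remaining items **do** collect a piece given by Lemma 2.7
6: Solve the semidefinite level $2s$ relaxation for the remaining items
7: Apply the rounding of Lemma 2.8 repeatedly to every conditioning of length less than $s$ that meets its hypotheses, and return the best feasible solution

Here $s=O_\varepsilon(dn^\alpha\log (2n))$ is large enough for Lemma 2.4 and satisfies $4\ln(n+1)/s<\varepsilon\sigma^2$.

**Theorem 2.9.** *For all $\alpha\in(0,1)$ and $\varepsilon_0>0$ there is a $d_0$ such that, for every fixed $d\ge d_0$, SUKP has a randomized algorithm that runs in time $2^{O(n^\alpha)}$ and achieves the factor $(4^\alpha-\varepsilon_0)/d$ with probability at least $2/3$.*

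*Proof.* We show that A-UNION finds profit at least $(1-\varepsilon)B$ under (5). Everything it collects is a piece. If it stops in Step 4 or Step 5, the pieces before the last one weigh at most $(1-\varepsilon)B$ and the last one weighs at most $\varepsilon B$. So the output is feasible.

Suppose that it reaches Step 6. The items of an optimal solution satisfy $\sum W_i\le dB$, so Step 1 loses at most $\varepsilon dB$. Each item discarded in Step 3 has profit above $\varepsilon\kappa B$. Since Step 2 did not return, these items contribute less than $B$ to the optimal solution. The collected items also contribute less than $B$. As $2\le\varepsilon d$, the relaxation in Step 6 has value at least $(\rho+4\varepsilon)dB$.

Condition as in Lemma 2.1. In a conditioned solution, define $\lambda_i\in[0,1]$ by
$$1-\lambda_i=\frac1{W_i}\sum_{v\in S_i\cap V_0}w_v(1-\mu_v).$$
Since $w(V\setminus V_0)\le B$, we have $\sum_iW_i\lambda_i\le2dB$.

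Let $\bar y_i$ be the average in (4) of the restriction of $y$ to $V_0$. Its covariance with $x_i$ is $\nu_i(1-\lambda_i)$, and $x_i$ has variance at most $\nu_i$. By semidefiniteness,
$$\operatorname{Var}(\bar y_i)\ge\nu_i(1-\lambda_i)^2\ge\nu_i(1-2\lambda_i).$$
Moreover $\sum_ip_i\operatorname{Var}(\bar y_i)=dc_1$. Therefore
$$\sum_{i\notin H}p_i\nu_i\le dc_1+2\tau\sum_iW_i\lambda_i\le dc_1+\varepsilon dB .$$

Let $Y=\sum_{i\in H}p_i\nu_i$. Lemma 2.4 now gives $\mathbb EY\ge2\varepsilon dB$. We always have $Y\le\sum_i\sum_{v\in S_i}w_v\mu_v\le dB$. So $P(H)\ge Y\ge\varepsilon dB$ with probability at least $\varepsilon$.

By (1), $\sum w_uw_vC_{uv}^2\le4\Delta$. By Lemma 2.1 and the choice of $s$, this exceeds $\sigma^2B^2$ with probability less than $\varepsilon$. Some conditioning therefore satisfies all hypotheses of Lemma 2.8, and Step 7 finds profit $B$ with probability at least $2/3$.

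The factor obtained is at least $(1-\varepsilon)/((\rho+7\varepsilon)d)$, and $\rho\to4^{-\alpha}$ as $\varepsilon\to0$. The running time is $(dn)^{O(s)}$. To finish, take $\varepsilon$ small and run the algorithm with a slightly smaller $\alpha$. □

### 2.5. A lower bound for the hierarchy

We now show that the linear relaxation cannot save more than $O(\alpha)$ in the exponent of $d$. Fix $\alpha\in(0,1/96)$ and a sufficiently large $d$. Let $\ell$ be a large integer, and put $k=d^{24\ell}$ and $q=d^{10}$.

**Lemma 2.10.** *There is a graph $G$ on $k$ vertices, with maximum degree at most $d$, at least $dk/5$ edges and girth greater than $13\ell$, such that:*

*(a) every subgraph with $a$ vertices and $b\le\sqrt k$ edges has $b-a\le b/(6\ell)$;*

*(b) every nonempty set of $a\le2k/d^5$ vertices spans fewer than $2a$ edges.*

*Proof.* Include each edge independently with probability $d/(2k)$. For $a\le b$, the expected number of subgraphs with $a$ vertices and $b$ edges is at most
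$$\Big(\frac{ek}a\Big)^a\Big(\frac{eda^2}{4bk}\Big)^b\le(2d)^b\Big(\frac ak\Big)^{b-a}.$$
This is at most $(2/d)^b$ for a pair $(a,b)$ violating (a). It is at most $(8/d^3)^a$ when $b=2a$ and $a\le2k/d^5$. Summing, (a) and (b) hold with a probability that tends to $1$ as $d$ grows.

Delete an edge from each cycle of length at most $13\ell$, and delete all edges at vertices of degree above $d$. The expected number of deleted edges is at most $d^{13\ell}+ke^{-\Omega(d)}$. With high probability we started with $(1+o(1))dk/4$ edges. So with positive probability all the requirements hold. □

For each edge $uv$ of $G$, choose a perfect matching between $\{u\}\times[q]$ and $\{v\}\times[q]$. Let $G'$ be the union of these matchings. It has $n=qk$ vertices and maximum degree at most $d$.

**Lemma 2.11.** *The matchings can be chosen so that any $k$ vertices of $G'$ span at most $6k$ edges.*

*Proof.* Choose them independently and uniformly. Fix a set $S$ of $k$ vertices, with $s_u$ of them in $\{u\}\times[q]$. Let $X_0=\{u:s_u>d^5\}$, so that $|X_0|\le k/d^5$.

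Starting from $X_0$, repeatedly add a vertex with at least four neighbors in the current set. By (b), this stops at a set $X$ with $|X|\le2|X_0|$. Again by (b), every nonempty subgraph on $X$ has a vertex of degree at most three. So the edges meeting $X$ can be oriented with all outdegrees at most three, where edges leaving $X$ point into $X$. Over these edges, $S$ spans at most $3\sum_us_u=3k$ edges.

Orient the edges that avoid $X_0$ arbitrarily. Each vertex of $S$ over the tail of such an edge gives an event, namely that its partner over the head lies in $S$. There are at most $dk$ events, and any $t$ of them hold together with probability at most $(d^5/q)^t$. So at least $3k$ of them hold with probability at most $\binom{dk}{3k}d^{-15k}\le d^{-12k}$. There are at most $(ed^{10})^k$ sets $S$, and a union bound finishes the proof. □

Fix such matchings, and put $R=\lceil2n^\alpha\rceil$ and $\lambda=d^{-96\alpha}/5$.

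**Lemma 2.12.** *For large $\ell$, there are probability distributions $D_U$ on $[q]^U$, one for each set $U$ of at most $R$ vertices of $G$, which are consistent under taking marginals. For every edge $uv$, the labels of $u$ and $v$ are matched with probability at least $\lambda/4$.*

*Proof.* A *window* is a path in $G$ with $\ell$ internal vertices. Let $F$ be a set of edges and $X$ a set of vertices. A window *occurs* in $(F,X)$ if its edges lie in $F$ and its internal vertices lie outside $X$ and have degree exactly two in $F$. Call $(F,X)$ *valid* if $|F|\le\sqrt k$, all vertices of degree one in $F$ lie in $X$, and no window occurs.

*Valid pairs are small.* We claim that a valid pair satisfies
$$|F|\le6\ell|X|. \tag{6}$$
Call a vertex of $F$ a node if it lies in $X$ or has degree at least three. Since no window occurs and the girth is large, $F$ is a subdivision of a multigraph on the nodes, with each edge replaced by at most $\ell$ edges. If that multigraph has $m$ edges, it has at most $2m/3+|X|$ nodes. By (a),
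$$m/3-|X|\le|F|-|V(F)|\le|F|/(6\ell)\le m/6 .$$
So $m\le6|X|$, which proves (6).

Fix $U$ with $|U|\le R$. If $(F,X)$ is valid and $X\subseteq U$, then $(F,U)$ is valid.

If $(F_1,U)$ and $(F_2,U)$ are valid, so is $(F_1\cup F_2,U)$. Indeed, $|F_1\cup F_2|\le12\ell R\le\sqrt k$ by (6), and the condition on vertices of degree one is inherited. If a window occurred in the union, then an $F_j$ containing one of its edges would contain all of them, since $F_j$ has no vertex of degree one outside $U$. The window would then occur in $(F_j,U)$.

Hence there is an edge set $H$, with $|H|\le6\ell R$, that contains $F$ for every valid pair $(F,X)$ with $X\subseteq U$.

*Definition and consistency.* Let the variables $\xi_v\in[q]$ and $\omega_v\in\{0,1\}$ be independent and uniform, and let $\mathbf E$ denote expectation over them. For a labeling $a\in[q]^U$, put
$$\psi_{uv}=q\,\mathbf 1[\xi_u\text{ and }\xi_v\text{ are matched}]-1,\qquad \chi_v=q\,\mathbf 1[\xi_v=a_v]-1,$$
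$$\operatorname{wt}(F,X)=\mathbf E\Big[\prod_{uv\in F}\lambda\omega_u\omega_v\psi_{uv}\prod_{v\in X}\omega_v\chi_v\Big].$$
Define
$$D_U(a)=q^{-|U|}\sum_{(F,X)\text{ valid},\ X\subseteq U}\operatorname{wt}(F,X).$$
Averaging over $a_v$ removes exactly the terms with $v\in X$, and validity does not depend on $U$. So the functions $D_U$ are consistent. By (6), $D_\emptyset=1$, so each $D_U$ sums to one.

*Nonnegativity.* For a vertex set $Y$, let
$$\Phi_Y=\prod_{uv\in H,\ u,v\notin Y}(1+\lambda\omega_u\omega_v\psi_{uv})\prod_{v\in U\setminus Y}(1+\omega_v\chi_v).$$
All factors are nonnegative. Put $\Gamma=\mathbf E\Phi_\emptyset$, which is the sum of $\operatorname{wt}(F,X)$ over all $F\subseteq H$ and $X\subseteq U$. Restricting to the event that $\omega$ vanishes on $Y$ gives
$$\Gamma\ge2^{-|Y|}\,\mathbf E\Phi_Y. \tag{7}$$

A pair in which $F$ has a vertex of degree one outside $X$ has weight zero. Thus $q^{|U|}D_U(a)$ is the sum of the weights of those pairs with $F\subseteq H$ and $X\subseteq U$ in which no window occurs. Apply inclusion–exclusion over the families of windows in $H$. The empty family contributes $\Gamma$.

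For a nonempty family, let $Y$ be the set of its internal vertices and $I$ the set of its edges, and put $y=|Y|$. The whole family can occur only if each vertex of $Y$ has degree two in $I$. In that case $I$ induces on $Y$ a disjoint union of paths and cycles, each with at least $\ell$ vertices. The family then occurs exactly when $I\subseteq F$, no other edge of $F$ meets $Y$, and $X\cap Y=\emptyset$. The total weight of these pairs is
$$\mathbf E\Big[\Phi_Y\prod_{uv\in I}\lambda\omega_u\omega_v\psi_{uv}\Big]. \tag{8}$$

Averaging $\psi_{uv}\psi_{vw}$ over $\xi_v$ gives the function $\psi$ of the composed matching. So, after averaging over the labels of $Y$, each of the at most $y/\ell$ paths and cycles, together with its end edges, contributes a factor of absolute value at most $q$. Averaging over $\omega$ on $Y$ contributes $2^{-y}$. Since $|I|\ge y$ and $\Phi_Y\ge0$, (7) bounds the absolute value of (8) by $\lambda^yq^{y/\ell}\Gamma$.

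It remains to count the families. By the girth condition, a window is determined by its endpoints, so $H$ has at most $(12\ell R)^2$ windows. Each pair $(Y,I)$ with $|Y|=y$ is determined by a list of $\lfloor2y/\ell\rfloor$ windows that cover it. It arises from at most $2^y$ families, because at most $y$ windows have their edges in $I$ and their internal vertices in $Y$. Therefore
$$\big|q^{|U|}D_U(a)-\Gamma\big|\le\Gamma\sum_{y\ge\ell}\Big(2\lambda\big(q(12\ell R)^4\big)^{1/\ell}\Big)^y .$$
As $\ell\to\infty$, the expression in the large parentheses tends to $2\lambda d^{96\alpha}=2/5$. So for large $\ell$ the right side is at most $\Gamma$, and $D_U(a)\ge0$.

*Edges.* Let $U=\{u,v\}$ be an edge. By (6) and the girth condition, the only valid pair with $X\subseteq U$ and $F\ne\emptyset$ is $(\{uv\},U)$. Pairs with $F=\emptyset$ and $X\ne\emptyset$ have weight zero. Hence
$$D_U(a)=q^{-2}\Big(1+\frac\lambda4\psi_{uv}(a_u,a_v)\Big),$$
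and the labels are matched with probability $(1+\lambda(q-1)/4)/q\ge\lambda/4$. □

**Theorem 2.13.** *There is a $d_0$ such that, for every $d\ge d_0$ and $\alpha\in(0,1/96)$, there are DkS instances of maximum degree at most $d$, with arbitrarily large $n$, on which the linear level $\lfloor n^\alpha\rfloor$ relaxation has integrality gap at least $d^{1-96\alpha}/600$.*

*Proof.* Take $G'$ with budget $k$, and let $L=\lfloor n^\alpha\rfloor$. Interpret $y_{(v,b)}$ as the indicator that $v$ has label $b$, and the variable $x_i$ of an edge as the product of the variables of its endpoints. A monomial of degree at most $L$ involves at most $2L\le R$ vertices of $G$. So the distributions $D_U$ define a linear functional $\tilde E$.

A product of forms without the budget form is a nonnegative function of at most $R$ labels. The budget form equals $\sum_v(1-\sum_by_{(v,b)})$, so $\tilde E$ vanishes on its product with any monomial of degree less than $L$. Thus $\tilde E$ is a level $L$ solution.

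Its value is at least $(dk/5)(\lambda/4)=d^{1-96\alpha}k/100$. By Lemma 2.11, the optimum is at most $6k$. □

We end with some remarks. Our algorithms do not decide whether $1/d$ can be beaten in polynomial time, but they restrict how its optimality could be proved. Suppose that 3SAT on $m$ variables needs time $2^{m^{1-o(1)}}$. By Theorem 2.6, a polynomial time reduction from 3SAT that gives DkS, at a fixed degree $d$, a gap larger than $d^{1-\alpha/2}/c$ cannot have $O(m^{b})$ vertices for any $b<1/\alpha$. In particular, a gap of $\Omega(d)$ needs a reduction whose size has exponent $\Omega(\log d)$.

Two questions remain open. The first is the exact constant in the exponent for the linear hierarchy, which lies between $1/2$ and $96$; Theorem 2.13 says nothing about semidefinite relaxations. The second concerns items with three or more elements, for which we gain only a constant factor. The proof of Lemma 2.7 gets nothing from a function whose support covers just under half of each item it meets, when those items have $p_i=W_i/2$. This is where the constant $4$ comes from. We do not know whether a factor $\omega(1/d)$ is possible in subexponential time for items of size three.
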